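\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\GDNp}{\mathsf{GDN}^{+}}
\newcommand{\Ap}{\mathrm{Ap}}
\newcommand{\F}{\mathbb F_s}
\newcommand{\op}{\mathsf{op}}
\newcommand{\step}{\mathsf{step}}
\newcommand{\exact}{\mathsf{exact}}
\newcommand{\ReLU}{\operatorname{ReLU}}

\title{Provably Complete State Tracking in Gated DeltaNet\\ without Negative Eigenvalues}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the state-tracking power of Gated DeltaNet with nonnegative eigenvalues, the recurrent layer of Qwen3-Next. This model is known to handle all aperiodic state tracking and a few periodic examples, and Petty, Merrill and Sabharwal left its exact power open. Does it need negative eigenvalues to track an arbitrary finite state? If every operation is rounded, it does not: it recognizes all regular languages, including the $S_5$ word problem, at constant and at logarithmic precision. If the state is rounded once per token, it recognizes exactly the regular languages in which every letter acts aperiodically. If the state is never rounded, its regular languages are exactly those in which every word of length at most two acts aperiodically. Even the last class contains $\mathrm{NC}^1$-complete languages.
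\end{abstract}

\section{Introduction}

One reason to put recurrent layers into a language model is state tracking, that is, following a finite automaton through a long input. How well a linear recurrence does this is usually read off its spectrum. Gated DeltaNet~\cite{yang2025gdn} with eigenvalues in $[-1,1]$ can simulate every finite automaton~\cite{merrill2026parallel}. The original version, which we call $\GDNp$, has eigenvalues in $[0,1]$, and with an unrounded state it cannot even compute parity~\cite{grazzi2025}. Olmo Hybrid adopted negative eigenvalues for their expressive power, whereas Qwen3-Next and Qwen 3.5 use the original version~\cite{merrill2026olmo}.

Rounding complicates this picture. Steifer~\cite{steifer2026} built a constant-precision $\GDNp$ head that computes parity when each input bit is written twice. In that head two consecutive updates, neither of them expanding, swap two states with the help of rounding. Petty, Merrill and Sabharwal~\cite{petty2026} later proved that fixed-precision $\GDNp$ solves the word problem of every aperiodic monoid and recognizes $(aa)^*$. They left open the exact state-tracking power of $\GDNp$. They also asked whether it stays aperiodic at mixed or logarithmic precision, and whether a hybrid based on it can reach all solvable monoids.

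We answer these questions by developing Steifer's parity cell into a general simulation. Two ingredients are needed:
\begin{enumerate}
  \item a \emph{toggle}, which is a fixed sequence of updates that flips a stored bit and so provides a clock; and
  \item an \emph{assignment}, which is a fixed sequence of updates that copies a bit from one coordinate to another.
\end{enumerate}
Once a clock is available, the length of an assignment does not matter. The length of the shortest toggle decides everything. It is one, two or three tokens, depending on where rounding takes place.

\paragraph{Contribution.}
We characterize the regular languages of $\GDNp$ under three arithmetic conventions.
\begin{enumerate}[leftmargin=2em]
  \item With rounding after each operation, $\GDNp$ recognizes exactly the regular languages. It needs no attention, positional encoding, repeated tokens or scratchpad. Three layers suffice at a large enough constant precision. A deeper network with fixed weights works at all precisions at once, and hence at logarithmic precision.
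  \item With one rounding per token, the only regular languages out of reach are those that count repetitions of a single letter modulo some number.
  \item With an exact state and rounded activations, the only regular languages out of reach are those that count repetitions of a word of length one or two in this way.
\end{enumerate}

\paragraph{Precision convention}
The first convention is that of~\cite{steifer2026}. Appendix C extends our result for it to other rounding rules and to a second order of evaluation. Our theorems concern the expressivity of the token-by-token recurrence. The constructions are sensitive to the last bit of the state, and we make no claim about learnability or about chunkwise parallel kernels.

\section{Related work}

\subsection{Nonnegative eigenvalues}

Sarrof et al.~\cite{sarrof2024} showed that finite-precision diagonal recurrences with nonnegative gates recognize exactly the star-free languages. Grazzi et al.~\cite{grazzi2025} ruled out parity for all linear recurrences with nonnegative spectrum, when the state is computed exactly and cast afterwards. Section~\ref{sec:exact-lower} extends their argument from letters to words of length two.

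The closest works are~\cite{steifer2026} and~\cite{petty2026}. From the first we take the number format and the idea of holding and toggling a state with rounded multi-token macros. The second has the strongest earlier result we know of for $\GDNp$: all aperiodic monoids and some periodic solvable ones. It also recognizes $(abab)^*$ in exact arithmetic, using matrices that have nonnegative spectrum but are not of DeltaNet form. Our theorem shows that exact-state $\GDNp$ cannot recognize this language, although it can recognize $(abcabc)^*$.

\subsection{Negative eigenvalues}

Products of generalized Householder matrices can implement arbitrary automata~\cite{grazzi2025,siems2025}. With one rank-one update per token, the known method is to count positions modulo a constant, buffer a block of input, and apply its transition slowly while the next block arrives. This method was used for RWKV-7~\cite{peng2025} and for DeltaNet~\cite{siems2025,merrill2026parallel}, and we follow it. Our task is to build its parts without reflections, and to run it on inputs where positions provably cannot be counted.

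\subsection{Rounded dynamics}

Oscillations caused by rounding are a classical subject in digital filtering~\cite{claasen1976}. Siems et al.~\cite{siems2026} point out that rounding inside a recurrent update differs from casting an exact state. In the opposite direction, energy functions exclude cycles in networks with symmetric positive semidefinite weights~\cite{goles1985,marcus1989}. Lemma~\ref{lem:energy} is an instance of that method.

\section{Preliminaries}

\subsection{Networks}

Fix $s\ge2$ and put $\delta=2^{-s}$. The number format is $\F=\{n\delta:n\in\mathbb Z,\ |n|<4^s\}$. We write $[\cdot]$ for coordinatewise rounding to the nearest element of $\F$, with ties going toward zero.

A $\GDNp$ network reads a word $w_1\cdots w_N$ over a finite alphabet $\Sigma$. Its activations $z_t^\ell$ range over finite sets, and $z_t^0=w_t$. Layer $\ell$ has finitely many heads. A head keeps a matrix $S_t\in\mathbb R^{d'\times d}$, starting from a fixed matrix over $\F$. From $z_t^{\ell-1}$ it computes gates $\alpha,\beta\in\F\cap[0,1]$, a key and a query $k,q\in\F^d$, and a value vector in $\F^{d'}$. Each row $x$ of the state is updated by
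\begin{equation}
\label{eq:update}
  x\longmapsto\alpha\bigl(x-\beta\langle x,k\rangle k\bigr)+\beta vk,
\end{equation}
where $v$ is the entry of the value vector for that row. We require $\beta\|k\|^2\le1$, so that the transition matrix $\alpha(I-\beta kk^\top)$ is positive semidefinite. In our constructions all keys and queries have norm exactly one.

The head outputs $[\operatorname{RMSNorm}(S_tq)]$. Here $\operatorname{RMSNorm}(u)=u/\rho$ with $\rho=\|u\|/\sqrt{d'}$, and $\operatorname{RMSNorm}(0)=0$. The activation $z_t^\ell$ is a function of $z_t^{\ell-1}$ and the head outputs. All position-wise maps are arbitrary finite tables. Appendix A realizes the ones we use by affine maps and ReLU networks.

The network \emph{recognizes} a language $L$ if, on every nonempty word, the last activation of the last layer determines membership in $L$. It \emph{solves the word problem} of a finite monoid $M$ if $\Sigma=M$ and this activation determines the product of the input.

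\subsection{Constant precision}

We consider three ways of evaluating~\eqref{eq:update}.
\begin{description}[leftmargin=2em]
  \item[$\op$.] Every scalar operation is rounded:
  \[
    c=\Bigl[\beta\sum_i[x_ik_i]\Bigr],\qquad
    x_j\longmapsto\bigl[\alpha(x_j-[ck_j])\bigr]+\bigl[[\beta v]k_j\bigr].
  \]
  Additions saturate on overflow. The products in $S_tq$ are also rounded one by one.
  \item[$\step$.] The right-hand side of~\eqref{eq:update} is computed exactly and rounded once. The product $S_tq$ is exact. This idealizes a kernel with a wide accumulator and a narrow stored state.
  \item[$\exact$.] The state and $S_tq$ are exact, and only the head output is rounded. This is how we interpret mixed precision~\cite{petty2026} for a recurrent layer.
\end{description}

\subsection{Regular languages}

A regular language $L$ has a finite syntactic monoid $M$ and a syntactic morphism $\eta:\Sigma^*\to M$. With $P=\eta(L)$ we have $L=\eta^{-1}(P)$.

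\begin{definition}
For $j\ge0$, the class $\Ap_j$ consists of the regular languages for which some $r\ge1$ satisfies $\eta(p)^r=\eta(p)^{r+1}$ for all words $p$ of length at most $j$.
\end{definition}

Equivalently, a regular $L$ is in $\Ap_j$ if, for all words $u,p,y$ with $|p|\le j$, membership of $up^ny$ in $L$ is eventually constant in $n$. Indeed, there are only finitely many pairs $(\eta(u),\eta(y))$, and these contexts separate the elements of $M$.

The class $\Ap_0$ contains all regular languages, and $\bigcap_j\Ap_j$ is the class of star-free languages~\cite{schutzenberger1965}. The first levels are distinct:
\[
  (aa)^*\in\Ap_0\setminus\Ap_1,\qquad
  (abab)^*\in\Ap_1\setminus\Ap_2,\qquad
  (abcabc)^*\in\Ap_2\setminus\Ap_3 .
\]

\section{Main result}

\begin{theorem}[Rounding trichotomy]
\label{thm:main}
For every fixed precision $s\ge2$, the following hold.
\begin{enumerate}[leftmargin=2em]
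  \item Under $\op$, $\GDNp$ networks recognize exactly the regular languages.
  \item Under $\step$, they recognize exactly the languages in $\Ap_1$.
  \item Under $\exact$, they recognize a regular language if and only if it is in $\Ap_2$.
\end{enumerate}
\end{theorem}

\begin{theorem}[Depth and uniformity]
\label{thm:refine}
Let $L$ be regular with syntactic monoid $M$. Under $\op$, and with $\alpha=1$ in every update, $L$ is recognized
\begin{enumerate}[leftmargin=2em]
  \item by a three-layer network, whenever $2^s\ge64|M|$;
  \item by a single network with $O(1+\log|M|)$ layers and rational weights, at every precision $s\ge2$, when its weights are rounded to $\F$.
\end{enumerate}
In the second item the gate activation is assumed to attain the values $0$ and $1$.
\end{theorem}

\begin{corollary}
\label{cor:word}
Under $\op$, at constant or logarithmic precision, $\GDNp$ solves the word problem of every finite monoid. Under $\step$ and $\exact$, at constant precision, it solves exactly those of the aperiodic monoids.
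\end{corollary}

\paragraph{Remark.}
The restriction under $\step$ and $\exact$ depends on how the input is written. Take any regular language and follow each letter by two new separators $\#_1\#_2$. In a word of the resulting language, any three consecutive symbols are distinct. Hence no such word contains $p^2$ with $1\le|p|\le2$, and the language is in $\Ap_2$. Starting from the $S_5$ word problem, we obtain an $\mathrm{NC}^1$-complete language~\cite{barrington1989} that $\GDNp$ recognizes under all three conventions.

\medskip
Section~\ref{sec:upper} contains the constructions. Sections~\ref{sec:step-lower} and~\ref{sec:exact-lower} contain the matching impossibility results.

\section{Upper bounds}
\label{sec:upper}

We treat the three conventions together, using the following constants.
\begin{center}
\begin{tabular}{lccc}
\toprule
 & $\op$ & $\step$ & $\exact$\\
\midrule
toggle length $g$ & 1 & 2 & 3\\
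threshold $\theta$ & 1 & 0 & 0\\
\bottomrule
\end{tabular}
\end{center}
Our goal is to recognize every language in $\Ap_{g-1}$.

Every head has a single row $x$. \emph{State entries and values $v$ are written in units of $\delta$}, while $\alpha,\beta,k,q$ are written at face value. Thus $[\cdot]$ rounds to the nearest integer, with ties toward zero. The largest representable integer is $4^s-1\ge15$, and none of the updates below overflows. Unless stated otherwise, $\alpha=\beta=1$.

A \emph{stream} is a sequence over a finite set whose $t$-th term depends on $w_1\cdots w_t$. It is \emph{available} if its $t$-th term is a fixed function of $z_t^\ell$ in some network. Layers can pass their input activations on, so available streams can be combined position-wise and fed to further heads.

\subsection{Latches and delays}

Two updates are exact under all conventions. The \emph{hold} has $\beta=0$ and changes nothing. The update with $k=e_j$ \emph{sets} $x_j$ to $v$ and changes nothing else.

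To read a head, give it three spare coordinates that are always zero. A \emph{probe} of coordinate $j$ is the query with entries $1/2$ at $j$ and at the spare coordinates. It yields $[x_j/2]$ under $\op$ and $x_j/2$ otherwise. In each case, the head output is positive if and only if $x_j>\theta$.

A \emph{latch} stores a bit $b$ by setting a coordinate to $2b$, and holds until the next write. Several such heads store an element of any finite set. We code the initial content by zeros.

\begin{lemma}[Delay]
\label{lem:delay}
Under $\step$ and $\exact$, if $(a_t)$ is available, then so is $(a_{t-1})$, with any prescribed $a_0$.
\end{lemma}

\begin{proof}
We use a moving average, as in~\cite{sarrof2024}. For each possible symbol $a$, take a head with $k=e_1$ and $\beta=3/4$. Let $v=12$ if $a_t=a$, and $v=-1$ otherwise. Before rounding, the two updates of the first coordinate are
\[
  x\mapsto x/4+9\qquad\text{and}\qquad x\mapsto(x-3)/4 .
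\]
The first maps the interval from $-1$ to $12$ into $8\le x\le12$. The second maps $8\le x\le12$ into $1\le x\le3$, and maps $-1\le x\le3$ into $-1\le x\le0$. All endpoints are integers, so rounding preserves these inclusions.

Start from $12$ if $a=a_0$, and from $0$ otherwise. Then $x>0$ at time $t$ exactly when $a\in\{a_{t-1},a_t\}$. This set and $a_t$ together determine $a_{t-1}$.
\end{proof}

\subsection{Toggles and counters}

\begin{lemma}[Toggle]
\label{lem:toggle}
There are an initial state and a sequence of $g$ updates such that, after $n$ complete runs of the sequence, a fixed probe determines $n\bmod2$.
\end{lemma}

\begin{proof}
Under $\op$, use $k=\frac12(1,1,1,1)$ and $v=2$. If all four coordinates equal $x$, then $c=4[x/2]$, and each coordinate becomes
\[
  x-2[x/2]+1 .
\]
This map sends every even $x$ to $1$, and sends $1$ to $2$. Start from the even number $x=2^{s-1}$. Then $x>1$ exactly when $n$ is even. The sequences for $\step$ and $\exact$ are given in Appendix B.
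\end{proof}

\begin{lemma}[Counter]
\label{lem:counter}
Let $(b_t)$ be an available bit stream whose ones are at distance at least $g$ from each other. For every $j$, the stream $(b_1+\cdots+b_t)\bmod2^j$ is available.
\end{lemma}

\begin{proof}
First let $j=1$. Under $\op$, toggle when $b_t=1$ and hold otherwise.

Under the other two conventions, obtain $b_{t-1},\ldots,b_{t-g+1}$ from Lemma~\ref{lem:delay}, with zeros before the input. If $b_{t-i}=1$ for some $0\le i<g$, apply update $i+1$ of the toggle. Otherwise hold. By the spacing assumption, the runs of the toggle do not overlap.

Let $p_t$ be the parity reported by the probe, with $p_0=0$. If no run is unfinished after position $t$, then $p_t$ is the required parity. Otherwise $b_{t-i}=1$ for a unique $i\le g-2$. No run was unfinished after position $t-i-1$, so the required parity is $1-p_{t-i-1}$. Further delays make it available.

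For larger $j$, form the carry stream, which is $1$ when $b_t=1$ and $b_1+\cdots+b_t$ is even. Its ones are again at distance at least $g$, and their number up to $t$ is $\lfloor(b_1+\cdots+b_t)/2\rfloor$. Induction on $j$ finishes the proof.
\end{proof}

\subsection{Assignments}

We say that a coordinate \emph{stores $0$} if $0\le x_i\le\theta$, and \emph{stores $1$} if $\theta<x_i\le2^{s-1}$. A probe returns the stored bit. Reserve three work coordinates $f_1,f_2,f_3$.

\begin{lemma}[Assignment]
\label{lem:assign}
Let $i,j$ be distinct coordinates other than the work coordinates. There is a sequence of eight updates such that, if $i$ stores a bit at the start, then $i$ and $j$ both store that bit at the end. Only $i,j,f_1,f_2,f_3$ are changed. The bit is stored in $i$ after updates $1,2,3,8$, and in $f_1$ after updates $4,5,6,7$.
\end{lemma}

\begin{proof}
We first \emph{spread} the bit of a source $i$ to three targets $j_1,j_2,j_3$ in four updates. Set each target to a constant $y$. Then apply one update with value $v$ and key
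\[
  k=\tfrac12(e_i-e_{j_1}-e_{j_2}-e_{j_3}).
\]
The constants and the resulting content of each target are as follows.
\begin{center}
\begin{tabular}{lrrl}
\toprule
 & $y$ & $v$ & each target becomes\\
\midrule
$\op$ & $-2$ & $-4$ & $\bigl[([x_i/2]+3)/2\bigr]$\\
$\step$ & $0$ & $-1$ & $[x_i/4+1/2]$\\
$\exact$ & $0$ & $0$ & $x_i/4$\\
\bottomrule
\end{tabular}
\end{center}
In the first row $c=[x_i/2]+3$, and a target becomes $-2+[c/2]+2$. The other rows follow directly from~\eqref{eq:update}.

Under $\op$, the result is $1$ for $x_i\in\{0,1\}$, and lies between $2$ and $x_i$ for $x_i\ge2$. Under the other conventions, it is $0$ for $x_i=0$, and is positive and at most $x_i$ for $x_i>0$. So every target stores the bit of the source. The source itself may be damaged.

For the assignment, spread from $i$ to $f_1,f_2,f_3$, and then from $f_1$ to $i,j,f_2$.
\end{proof}

\subsection{Assembling the network}

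\begin{theorem}[Upper bound]
\label{thm:upper}
Under each convention, every language in $\Ap_{g-1}$ is recognized by a $\GDNp$ network.
\end{theorem}

\begin{proof}
Let $\eta$, $M$, $P$ and $r$ be as in the definition of $\Ap_{g-1}$. Let $B$ be the least power of two with $B\ge8|M|$.

\emph{The clock.}
If $g=1$, call every position a \emph{tick}. If $g\ge2$, call $t$ a tick when $w_t\ne w_{t-g+1}$, where positions before the input carry a new symbol. Position $1$ is always a tick.

We claim that the number of ticks up to $t$ is available modulo $2B$. For $g=1$ this is Lemma~\ref{lem:counter}. For $g\ge2$, define the \emph{type} of a tick $t$ to be the word $w_{t-g+1}\cdots w_t$. It is available by Lemma~\ref{lem:delay}, and its first and last symbols differ. Two ticks of the same type at distance $1$ would make all symbols of the type equal. For $g=3$, two such ticks at distance $2$ would make its first and last symbols equal. So ticks of one type are at distance at least $g$. Count each type by Lemma~\ref{lem:counter} and add the results.

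\emph{Segments.}
Cut the input just before each tick, and number the resulting \emph{segments} from $0$. Let $\sigma_t$ be the part of the current segment that ends at $t$. We claim that $\eta(\sigma_t)$ is available. For $g=1$ it is $\eta(w_t)$.

For $g\ge2$, latch the first letter $a$ of the segment, and obtain the last $2r+2$ symbols by delays. They show which of the last $2r$ positions are ticks. Hence they show whether $|\sigma_t|\le2r$, and in that case they determine $\sigma_t$.

Suppose $|\sigma_t|>2r$. Since $\sigma_t$ has period $g-1\le2$, it is a prefix of $abab\cdots$, where $b$ is determined by $\{a,b\}=\{w_{t-1},w_t\}$. If $a=b$, then $\eta(\sigma_t)=\eta(a)^r$. If $a\ne b$, then $g=3$, and
\[
  \eta(\sigma_t)=
  \begin{cases}
    \eta(ab)^r, & w_t=b,\\
    \eta(ab)^r\eta(a), & w_t=a.
  \end{cases}
\]
This proves the claim.

\emph{The buffer.}
Group the segments into \emph{blocks} of $B$, also numbered from $0$. Let $\nu_n$ be the image of block $n$ under $\eta$, and let $\pi_n=\nu_0\cdots\nu_{n-1}$. Put $\nu_{-1}=\pi_{-1}=\pi_0=1$.

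Take $2B$ latches with values in $M$, all initially equal to $1$. At each position $t$ of segment $i$, write $\eta(\sigma_t)$ into latch $i\bmod2B$. During block $n$, one half of the latches keeps the segments of block $n-1$, while the other half is being filled. So at a position $t$ of block $n$, the latches and the clock determine both $\nu_{n-1}$ and the image $\mu_t$ of the part of block $n$ read so far.

\emph{The register.}
The last head has three work coordinates, three spare coordinates, and two \emph{banks} $X^0,X^1$ of coordinates indexed by $M$. Superscripts are read modulo $2$. We maintain the following invariant:
\begin{quote}
Just before block $n$, coordinate $X^n_m$ stores the truth value of $\pi_{n-1}m\in P$, for every $m\in M$.
\end{quote}
For $n=0$, choose an initial state with entries $0$ and $2^{s-1}$ accordingly. During block $n$, carry out the assignments
\[
  X^{n+1}_m:=X^n_{\nu_{n-1}m}\qquad(m\in M)
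\]
in a fixed order, using Lemma~\ref{lem:assign}. Apply one update at each of the first $8|M|$ ticks of the block, and hold at all other positions. The clock and the buffer determine which update is due. Since $\pi_{n-1}\nu_{n-1}=\pi_n$, the invariant holds for $n+1$.

\emph{The answer.}
At any position $t$ of block $n$,
\[
  \eta(w_1\cdots w_t)=\pi_{n-1}\,\nu_{n-1}\mu_t .
\]
So the answer is the bit that $X^n_{\nu_{n-1}\mu_t}$ stored just before the block. By Lemma~\ref{lem:assign}, this bit is now stored either in that coordinate or in $f_1$, and the clock and the buffer tell us which. The head probes the appropriate coordinate.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:refine}]
Under $\op$ the construction uses no delays, and $\alpha=1$ throughout. It has $\log_2(2B)$ layers for the clock, one for the buffer and one for the register. Appendix A shows that its weights can be chosen independently of $s$, which gives Item 2.

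For Item 1 we compute the clock in one layer. Let $m=2B$. Then $m<32|M|\le2^{s-1}$, so $1/m\in\F$ and $m^2<4^s$. Take a head with $m^2$ coordinates, value $v=m$, and
\[
  k=q=(1/m,\ldots,1/m).
\]
If all coordinates equal $x$, with $-m/2+2\le x\le m/2+1$, then $c=m^2[x/m]$, and each coordinate becomes
\[
  x-m[x/m]+1 .
\]
In this range $[x/m]$ is $1$ for $x=m/2+1$, and $0$ otherwise. So $x$ cycles through the $m$ values in the range. The query yields $m^2[x/m]$, which is positive exactly once per cycle. Taking $m$ such heads, one for each initial value, we obtain $t\bmod m$.
\end{proof}

\section{Lower bound for one rounding per token}
\label{sec:step-lower}

Consider any device that reads a word and produces an output at each position. Call it \emph{$j$-stable} if, for all words $U,W,Y$ with $|W|=j$, its last output on $UW^nY$ is eventually constant in $n$. A head is such a device, whose input letters are the activations of the preceding layer.

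\begin{lemma}
\label{lem:layers}
If every head of a network is $j$-stable, then the network is $j$-stable.
\end{lemma}

\begin{proof}
Fix input words $u,p,y$ with $|p|=j$. We show that each layer has a number $n_0$ and words $U,W,Y$, with $|W|=j$, such that its activations on $up^ny$ form the word $UW^{n-n_0}Y$ for all $n\ge n_0$. This holds for the input itself.

Assume it for one layer, and consider the heads of the next. Apply stability with each nonempty prefix of $W$ and of $Y$ as the final word. There are finitely many heads and prefixes, so we obtain a number $m_0$ with two properties. The outputs along the $m$-th copy of $W$ are the same for all $m>m_0$. The outputs along $Y$, read after $m$ copies, are the same for all $m\ge m_0$. So the next layer has the required form, with $n_0+m_0$ in place of $n_0$.
\end{proof}

\begin{lemma}
\label{lem:energy}
Let $A$ be symmetric and positive semidefinite, and let $b\in\mathbb R^d$. Every orbit of $T(x)=[Ax+b]$ on $\F^d$ reaches a fixed point.
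\end{lemma}

\begin{proof}
Define $E(x)=\|x\|^2-x^\top Ax-2\langle b,x\rangle$. For $x\in\F^d$, put $z=Ax+b$ and $y=[z]$. Expanding, and using the symmetry of $A$, we get
\[
  E(x)-E(y)=\bigl(\|x-z\|^2-\|y-z\|^2\bigr)+(y-x)^\top A(y-x).
\]
The first term is nonnegative because $y$ is a nearest point of $\F^d$ to $z$. The second is nonnegative by assumption.

Every orbit enters a cycle, on which $E$ must be constant. For $x$ on the cycle, the second term therefore vanishes. Since $A$ is positive semidefinite, this gives $A(y-x)=0$. Hence $T(y)=T(x)=y$.
\end{proof}

\begin{theorem}[Lower bound under $\step$]
\label{thm:step-lower}
Under $\step$, every $\GDNp$ network is $1$-stable.
\end{theorem}

\begin{proof}
While a head reads a repeated letter, each of its rows evolves by a fixed map as in Lemma~\ref{lem:energy}, with $A=\alpha(I-\beta kk^\top)$. So for $|W|=1$ the state after $UW^n$ is eventually constant, and so is the last output on $UW^nY$. Now apply Lemma~\ref{lem:layers}.
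\end{proof}

\section{Lower bound for an exact state}
\label{sec:exact-lower}

\begin{theorem}[Lower bound under $\exact$]
\label{thm:exact-lower}
Under $\exact$, every $\GDNp$ network is $1$-stable and $2$-stable.
\end{theorem}

\begin{proof}
Let $\mathcal E$ be the set of real sequences that agree, for large $n$, with a finite sum $\sum_ip_i(n)\lambda_i^n$, where the $p_i$ are real polynomials and $\lambda_i>0$. This set is closed under sums and products. Each member has an eventually constant sign in $\{-1,0,1\}$, determined by its dominant term.

Fix a head and words $U,W,Y$ with $|W|\in\{1,2\}$. Reading $W$ applies an affine map $x\mapsto Cx+b$ to each row. The matrix $C$ is either positive semidefinite or a product $A_2A_1$ of two such matrices. Such a product has the same eigenvalues as the positive semidefinite matrix $A_1^{1/2}A_2A_1^{1/2}$. In both cases, all eigenvalues of
\[
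  \begin{pmatrix}C&b\\0&1\end{pmatrix}
\]
are real and nonnegative. By the Jordan form, the entries of the state after $UW^n$ belong to $\mathcal E$. Reading $Y$ and applying the last query is a fixed affine map. So the entries of the final vector $u=Sq$ belong to $\mathcal E$ too.

The head output is determined by comparing the numbers $u_i/\rho$ with the finitely many midpoints $\tau$ between consecutive elements of $\F$. These comparisons, and the case $u=0$, are decided by the signs of $u_i$ and of $u_i^2-\tau^2\rho^2$. All these sequences are in $\mathcal E$, so the output is eventually constant. Lemma~\ref{lem:layers} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Theorem~\ref{thm:upper} gives the three constructions. Under $\op$ and $\step$ a network has finitely many states, so its language is regular. A regular language recognized by a network that is $i$-stable for all $1\le i\le j$ lies in $\Ap_j$. The remaining inclusions therefore follow from Theorems~\ref{thm:step-lower} and~\ref{thm:exact-lower}.
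\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:word}]
The constructions apply unchanged to the product morphism $\eta:M^*\to M$, for every $M$ under $\op$ and for aperiodic $M$ otherwise. Use one register head for each singleton $P\subseteq M$. Conversely, if a $1$-stable network solves the word problem, then $m^n$ is eventually constant for each $m\in M$. This means that $M$ is aperiodic.
\end{proof}

\section*{Appendix}

\subsection*{Appendix A: Position-wise maps}

We realize the tables of Section~\ref{sec:upper} with the usual components. Each activation is written as a one-hot vector in fresh coordinates of the residual stream. Linear maps then produce any required keys, queries, values and gate inputs. Normalization leaves the keys and queries unchanged, since they are unit vectors.

For fixed $s$, a rounded sigmoid can serve as the gate activation. It takes the values $0$ and $1$ at the two ends of $\F$, and it skips no grid value because the sigmoid is $1/4$-Lipschitz. If square states of a common size are required, pad the heads with zero rows and columns. An output gate, if present, is fixed at $1/2$.

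The first output coordinate $o$ of a head is then either at most $0$ or at least $1/2$. The probed bit $b$ and its complement $\bar b$ are
\[
  \bar b=\ReLU(1-2\ReLU(o)),\qquad b=\ReLU(1-\bar b).
\]
A conjunction of bits $b_1,\ldots,b_n$ is $\ReLU(1-\bar b_1-\cdots-\bar b_n)$. Saturation does not affect these formulas. Use one conjunction for each row of the table. Exactly one of them equals $1$, so the next one-hot activation is a linear function of them. This gives a ReLU network of fixed depth, whose width may be exponential in the number of heads.

\paragraph{Weights independent of the precision.}
Consider the construction of Theorem~\ref{thm:upper} under $\op$, now at face value. Its gates are $0$ or $1$. Its keys and queries have entries in $\{0,\pm\frac12,1\}$, and its initial states have entries in $\{0,\frac12\}$. Only the values depend on $s$. They lie in $2\delta\cdot\{-2,-1,0,1\}$.

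The network can compute $\delta$ itself from the weight $1/3$. Since $2^s\equiv\pm1\pmod3$,
\[
  \varepsilon=3\,[1/3]-1=\pm\delta,\qquad
  \delta=\ReLU(\varepsilon)+\ReLU(-\varepsilon).
\]
Next to each one-hot coordinate $b$, store
\[
  2\delta b=\ReLU(2\delta+b-1).
\]
The values are linear functions of these coordinates, with weights in $\{-2,-1,0,1\}$. One extra layer at the bottom supplies them to the first toggle. The same weights now work for every $s\ge2$. In particular, they work when $s$ grows with the input length.

\subsection*{Appendix B: Proof of Lemma~\ref{lem:toggle}}

Write $(a;b)$ for the vector $(a,b,b,b)$, and let
\[
  k_+=(\tfrac12;\tfrac12),\qquad k_-=(-\tfrac12;\tfrac12).
\]
All updates below have $\beta=1$.

\paragraph{Two updates under $\step$.}
The two states are $(0;2)$ and $(1;2)$. The first update has $\alpha=1$, $k=k_-$ and $v=4$. The inner products of the two states with the key are $3$ and $5/2$, so
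\[
  (0;2)\mapsto\bigl[(-\tfrac12;\tfrac52)\bigr]=(0;2),\qquad
  (1;2)\mapsto\bigl[(\tfrac14;\tfrac{11}4)\bigr]=(0;3).
\]
The second update has $\alpha=1/2$, $k=k_+$ and $v=3$. The inner products are now $3$ and $9/2$, so
\[
  (0;2)\mapsto\bigl[(\tfrac34;\tfrac74)\bigr]=(1;2),\qquad
  (0;3)\mapsto\bigl[(\tfrac38;\tfrac{15}8)\bigr]=(0;2).
\]
Together the updates swap the two states. Start from $(0;2)$ and probe the first coordinate.

\paragraph{Three updates under $\exact$.}
Use $\alpha=1$ and $v=0$, with the keys $k_+$, $k_-$, $e_1$ in this order. These are three orthogonal projections, and they act by
\[
  (0;1)\mapsto(-\tfrac34;\tfrac14)\mapsto(-\tfrac38;-\tfrac18)\mapsto(0;-\tfrac18).
\]
By linearity, $n$ runs take $(0;1)$ to $(0;(-1/8)^n)$. Probe the second coordinate.

\subsection*{Appendix C: Variants of the model}

\paragraph{No output normalization.}
Suppose that a head outputs $[S_tq]$ without normalization, as in the recurrence displayed in~\cite{petty2026}. Theorem~\ref{thm:main} remains true. Under $\op$, the probe is unchanged. Under $\step$ and $\exact$, keep one spare coordinate at $1$. The probe then yields $[(x_j+1)/2]$, which is positive exactly when $x_j>0$. In the proof of Theorem~\ref{thm:exact-lower}, use the signs of $u_i-\tau$.

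\paragraph{Other rounding rules and evaluation orders.}
Keep the unnormalized output, so that the query $e_j$ reads $x_j$ exactly. Let $R$ denote rounding to the nearest integer with any fixed tie-breaking, truncation toward zero, or the floor function. Consider either the \emph{factored order} of $\op$ with $R$ in place of $[\cdot]$, or the \emph{matrix order}
\[
  x_j\longmapsto\sum_iR(A_{ji}x_i)+R(\beta vk_j),\qquad A=\alpha(I-\beta kk^\top).
\]
The entries of $A$ are representable in all the updates we use. Item 1 of Theorem~\ref{thm:main} holds in each of these cases. Holding and setting remain exact, so it suffices to give a one-update toggle and a spread.

For the toggle, take $k=k_+$ and four equal coordinates $x$. In the factored order with $v=2$, the new entry is $x-2R(x/2)+1$. It lies in $\{0,1,2\}$ and has the opposite parity to $x$. In the matrix order, the new entry is
\[
  R(3x/4)+3R(-x/4)+v/2 .
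\]
For rounding to nearest, $v=4$ swaps $1$ and $3$. For truncation, $v=6$ swaps $3$ and $5$. For the floor function, $v=12$ swaps $3$ and $5$.

For the spread, use the key of Lemma~\ref{lem:assign} with $y=0$ and an even $v$. Each target becomes $\varphi(x_i)-v/2$, where
\[
  \varphi(x)=-R\bigl(-R(x/2)/2\bigr)\quad\text{(factored order)},\qquad
  \varphi(x)=R(x/4)\quad\text{(matrix order)}.
\]
In both cases $\varphi$ is nondecreasing and integer-valued, with $\varphi(0)=0$ and $\varphi(4)=1$. Choose $a\in\{0,1,2,3\}$ with $\varphi(a)=0$ and $\varphi(a+1)=1$, and put $v=-2a$. The spread then copies the entries $a$ and $a+1$ exactly. With these two entries representing the bits of the register, the proof of Theorem~\ref{thm:upper} applies with $g=1$.

\end{document}
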